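\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\K}{{\cal K}}
\newcommand{\F}{{\cal F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inte}{{\rm int}\,}

\title{\Large How Far Chubanov's Restart Carries Over to Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitahara and Tsuchiya extended Chubanov's algorithm to systems with $n$ second-order cones, with a bound of $O(n^4\log\eps^{-1})$ iterations. They left open whether Chubanov's restart, which saves a factor of $n$ in linear programming, can be extended as well. For large $n$ and $\eps\le n^{-240}$, we construct an interior-feasible system on which their algorithm, scanning the cones sequentially, takes $\Omega(n^4\log\eps^{-1})$ iterations, both in its original form and with the direct transcription of the restart. We then give a corrected restart which carries one additional scalar and takes $O(n^3\log\eps^{-1})$ iterations for every scanning rule. This bound is also attained by the sequential scan.
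\end{abstract}

\section{Introduction}

Chubanov's algorithm for linear programming \cite{Ch} alternates between a cheap iterative method, called the basic procedure, and a rescaling of one coordinate. Kitahara and Tsuchiya \cite{KT} carried it over to second-order cone programming by cutting the cones obliquely. In this paper, we determine what their algorithm can gain by reusing the iterates of one basic procedure in the next.

The problem is
\[
{\rm (P)}\qquad \hbox{find } x=(x_1;\ldots;x_n)\quad\hbox{such that}\quad Ax=0,\ \ x\in\inte\K .
\]
Here $\K=\K_1\times\cdots\times\K_n$, and each $\K_i$ is a half-line or a second-order cone $\{(x_{i0};x_{i1}):\|x_{i1}\|\le x_{i0}\}$ of dimension $d_i$. The matrix $A$ has $m$ independent rows and $\bar n=\sum d_i$ columns. For a half-line we write $x_{i0}=x_i$. Let $e$ be the vector with $e_{i0}=1$ for all $i$ and all other entries zero, and put
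\[
{\cal C}=\{x\in\K: x_{i0}\le1\hbox{ for all }i\},\qquad \F={\cal C}\cap{\rm Ker}\,A .
\]
A point $x$ is $\eps$-interior if $x-\eps e\in\K$. Arithmetic is exact throughout.

The algorithm of \cite{KT} solves (P), or finds a dual solution (a nonzero point of $\K$ in the row space of $A$), or declares that $\F$ has no $\eps$-interior point. It calls the basic procedure $O(n\log\eps^{-1})$ times, and a call takes $O(n^3)$ iterations. Between two calls, $A$ is replaced by $AG$, where $G$ is a symmetric automorphism of $\K$ acting on one block. Every call starts from $e$. We refer to this as the \emph{cold restart}.

In linear programming, Chubanov starts the next call from $Gy$, where $y$ is the second last iterate of the preceding call. This lowers the amortized cost of a call to $O(n^2)$ iterations. We refer to the same prescription for second-order cones as the \emph{direct restart}. An early version of \cite{KT} claimed the corresponding saving. The authors withdrew the claim after finding a flaw in the analysis, and posed the extension of the technique as an open subject.

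We first show that no better analysis of either restart is possible. In \cite{KT}, an iteration may work on any block which is not yet interior. Our lower bounds use the \emph{sequential rule}: every call begins at block 1, stays at a block as long as it is not interior, and then moves to the next block in cyclic order.

\begin{theorem}\label{lower}
Let $n$ be sufficiently large and $0<\eps\le n^{-240}$. There is an instance of (P) with $n$ blocks, each a half-line or a two-dimensional second-order cone, such that $\F$ has an $\eps$-interior point and the algorithm of \cite{KT} with the sequential rule takes $\Omega(n^4\log\eps^{-1})$ iterations. This holds both for the cold restart and for the direct restart.
\end{theorem}

We then show that the factor of $n$ can be saved after all, with the cuts and the matrices $G$ of \cite{KT} unchanged.

\begin{theorem}\label{upper}
Let $n\ge2$ and $0<\eps\le1/2$. For every instance and every rule for choosing blocks, the algorithm of Section 5 gives one of the three outputs above in $O(n^3\log\eps^{-1})$ iterations and
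\[
O\bigl((n^3\bar n\max_i d_i+nm\bar n^2)\log\eps^{-1}\bigr)
\]
arithmetic operations. For all sufficiently large $n$, there is an instance on which it takes $\Omega(n^3\log\eps^{-1})$ iterations with the sequential rule.
\end{theorem}

Let us illustrate the ideas. Chubanov's rescaling is a contraction, so it cannot increase the residual of an iterate. An oblique cut shrinks one direction but stretches another. If the residual is concentrated in the stretched direction, one cut destroys a constant fraction of all the progress made so far. In our example, this loss occurs $\Omega(\log\eps^{-1})$ times in one cone, and then the residual moves on to the next cone. The rest of the system makes each loss cost $\Omega(n^3)$ iterations, and is never cut itself. The corrected restart removes the residual from the block being cut and pays for it through a scalar. A Euclidean norm is a wasteful bound for a concentrated residual, so this payment is small.

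Among related works, Pe\~na and Soheili \cite{PS} and Louren\c{c}o, Kitahara, Muramatsu and Tsuchiya \cite{LKMT} treat symmetric cones. Roos \cite{Ro} sharpened the cut criterion for linear programming, and Kanoh and Yoshise \cite{KY} extended his criterion to symmetric cones. Faster basic procedures, which project a full vector in each iteration, are given in \cite{PS}, and interior-point methods need far fewer but more expensive iterations \cite{MT}. Our subject is the procedure which updates one block at a time. We are not aware of an earlier matching lower bound for the algorithm of \cite{KT}, or of an extension of the restart to it. The amortization in Section 5 follows Chubanov \cite{Ch}, and the slow progress in our examples is the classical zigzagging of conditional gradient methods \cite{Wo}.

The paper is organized as follows. Section 2 recalls the algorithm. In Section 3, we define the example and derive its basic relations. Section 4 proves Theorem \ref{lower}, and Section 5 proves Theorem \ref{upper}. Section 6 contains remarks, and Section 7 concludes.

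\section{Preliminary Observations}

Let $P$ be the orthogonal projection onto the kernel of the current matrix. An iterate is a vector $y\in\inte\K$, and its residual is $z=Py$. The procedure of \cite{KT} is invariant under positive multiples of $y$, so we omit the normalization $e^Ty=1$.

\medskip\noindent{\bf The Basic Procedure}
\begin{enumerate}
\item If $z=0$ or $z\in\inte\K$, stop with a dual or a primal solution. If some block $k$ \emph{passes the test} $y_{k0}\ge2\sqrt n\|z\|$, return $y$ and $k$.
\item Choose a \emph{violated} block $i$, that is, one with $z_i\notin\inte\K_i$. Let $\eta$ vanish outside block $i$, with $\eta_i=e_i$ if $z_{i0}\le0$ and $\eta_i=(1;-z_{i1}/\|z_{i1}\|)$ otherwise. Let $p=P\eta$. If $p=0$ or $p\in\inte\K$, stop with a dual or a primal solution.
\item Replace $y$ by $y+\nu\eta$, where $\nu>0$ minimizes $\|Py\|/e^Ty$ for the new iterate. Go to 1.
\end{enumerate}

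We call one iteration a \emph{step} on block $i$ of \emph{length} $\nu$. If several blocks pass the test, any of them may be returned. (In \cite{KT} a violated block is also required to be nonzero. This makes no difference in our examples.)

From $y_k$, the main algorithm constructs a \emph{cut} on block $k$ and the matrix $G$. We use the following facts from \cite[Sections 2, 3 and 5]{KT}.
\begin{enumerate}
\item[(G1)] If $x\in{\cal C}$ and $y_k^Tx_k\le y_{k0}/\sqrt2$, then $G^{-1}x\in{\cal C}$. Moreover, $\det G\le0.96^{d_k}$.
\item[(G2)] On a half-line, $G$ is $1/\sqrt2$. If $d_k=2$ and $\omega=y_{k1}/y_{k0}>0.6$, then the $k$-th block of $G$ is
\[
\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad a=\frac{1-1/\sqrt2}{\omega}.
\]
\item[(G3)] The algorithm declares that $\F$ has no $\eps$-interior point when the product of the determinants for some block $k$ falls below $\eps^{d_k}$. This is correct provided that the image of $\F$ has stayed in ${\cal C}$.
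\end{enumerate}

To an iterate we attach the quantities
\[
M=e^Ty,\qquad R=\frac{M}{\|z\|},\qquad U=\frac{\|z\|^2}{M}=\frac{\|z\|}{R}=\frac M{R^2}.
\]
An iterate is \emph{non-final} if the procedure does not stop at it in Step 1. Summing the failed tests shows that a non-final iterate satisfies
\begin{equation}\label{nonfinal}
R<2n^{3/2},\qquad\hbox{that is,}\qquad \|z\|<2n^{3/2}U .
\end{equation}
Under the direct restart, the last step of a call is discarded, and we say that the other steps are \emph{retained}. If a call takes no step, its initial vector serves as the second last iterate.

\begin{lemma}\label{step}
Let primes denote values after a step. Then
\[
\eta^Tz'=U'\le U,\qquad \nu=\frac{U'-\eta^Tz}{\|p\|^2},\qquad \frac{\|z'\|}{M'}\le\|p\|,\qquad R'^2\ge R^2+\frac12 .
\]
\end{lemma}

\begin{proof}
We have $e^T\eta=1$, $p^Tz=\eta^Tz\le0$ and $\|p\|^2\le2$. The point $z'/M'$ is the point of the segment $[z/M,p]$ nearest to the origin, and it is not an endpoint. Hence $p^Tz'=U'$ and $z^Tz'=MU'$. Since $z^Tz'=\|z\|^2+\nu p^Tz\le MU$, we get $U'\le U$. The formula for $\nu$ follows from $z'=z+\nu p$, and the third relation is clear. The distance from the origin to the segment is at most what it would be if $z$ and $p$ were orthogonal. This gives $R'^2\ge R^2+\|p\|^{-2}$.
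\end{proof}

Finally, let $P'$ be the projection onto ${\rm Ker}\,AG$. Since $G(y-z)$ lies in the row space of $AG$, we have
\begin{equation}\label{transport}
P'Gy=P'Gz,\qquad \|P'Gy\|\le\|Gz\| .
\end{equation}

\section{The Example and its Basic Lemma}

In Sections 3 and 4, $n$ is sufficiently large. All implied constants are absolute, and $o(1)$ tends to zero as $n\to\infty$, uniformly in everything else. Put
\[
N=\lfloor n/20\rfloor,\qquad \delta=n^{-5},\qquad \gamma=\eps^{1/4}\le n^{-60},\qquad \theta_j=(nj)^{-1/2},
\]
and let $\gamma_1=\gamma^3$ and $\gamma_2=\cdots=\gamma_N=\gamma$. For a two-dimensional block we use the vectors $\eta^\pm=(1;\pm1)$ and the coordinates $x^\pm=x_0\pm x_1$.

We specify $A$ through its kernel. For each $j=1,\ldots,N$ there are five free parameters $t_j,c_j,v_j,r_j,b_j$ and seven blocks:
\[
\begin{array}{ll}
\hbox{a half-line }H_j, & x=t_j+2\delta c_j,\\
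\hbox{a half-line }H_j', & x=-2t_j+\delta c_j,\\
\hbox{a cone }O_j, & x=(\theta_jc_j;\ t_j),\\
\hbox{a cone }T_j, & x^+=\gamma_j(v_j-2r_j-\delta c_j),\quad x^-=b_j,\\
\hbox{three half-lines}, & x=c_j,\quad x=v_j,\quad x=r_j .
\end{array}
\]
The remaining $n-7N\ge13N$ blocks are half-lines which occur in no equation. The blocks are ordered as
\[
H_1,H_1',O_1,\ \ldots,\ H_N,H_N',O_N,\quad T_1,\ldots,T_N,
\]
followed by all the other half-lines, which we call \emph{auxiliary}. We call $(H_j,H_j',O_j)$ the $j$-th \emph{unit} and $T_j$ the $j$-th \emph{target}.

Take $t_j=0$, $c_j=1/2$, $r_j=1/8$, $v_j=b_j=1$, and the value $1$ on the unconstrained half-lines. This is a $(\gamma^3/2)$-interior point of $\F$, and $\gamma^3/2>\eps$.

We will see that only targets are ever cut, and that a cut changes nothing in the description above except $\gamma_j$. From now on, $\gamma_j$ denotes the current value, and $t_j,c_j,v_j,r_j,b_j$ denote the parameters of the residual $z$. We write $z_j^+$ for the coordinate $x^+$ of $z$ on $T_j$. For the iterate $y$, we write
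\[
y(O_j)_0=\mu_j,\qquad y(T_j)=\mu_j^+\eta^++\mu_j^-\eta^-,\qquad C_j=1+\theta_j\mu_j,\qquad \ell_j=\theta_jC_j .
\]
No step decreases $\mu_j$ or $\mu_j^\pm$.

\begin{lemma}[Basic Lemma]\label{basic}
Suppose that $y$ equals $1$ on the auxiliary half-lines. Then
\begin{align}
6t_j&=y(H_j)-2y(H_j')+y(O_j)_1,\label{t}\\
(1+\theta_j^2+5\delta^2)\,c_j&=C_j+\delta\bigl(2y(H_j)+y(H_j')+1-v_j\bigr),\label{c}\\
b_j=2\mu_j^-,\qquad (1+\tfrac52\gamma_j^2)\,z_j^+&=\gamma_j(5\gamma_j\mu_j^+-1-\delta c_j),\label{b}\\
\|z\|^2&\ge13N+(1-o(1))\textstyle\sum_jC_j^2,\label{norm}\\
\gamma_j\mu_j^+&\le(1+\gamma_j^2/2)^{1/2}\|z\| .\label{gam}
\end{align}
\end{lemma}

\begin{proof}
We have $q^Ty=q^Tz$ for every kernel vector $q$. We describe $q$ by its nonzero parameters.

The choice $t_j=1$ gives (\ref{t}), and $b_j=1$ gives $b_j=2\mu_j^-$. The vector $q_j$ with $(c_j,v_j)=(1,\delta)$ gives (\ref{c}). The choices $v_j=1$ and $r_j=1$ give
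\[
v_j+\gamma_jz_j^+/2=1+\gamma_j\mu_j^+,\qquad r_j-\gamma_jz_j^+=1-2\gamma_j\mu_j^+ .
\]
Substituting these into $z_j^+=\gamma_j(v_j-2r_j-\delta c_j)$ proves (\ref{b}). The first of them and the Cauchy--Schwarz inequality give (\ref{gam}).

The vectors $q_j$ have disjoint supports and norm $1+o(1)$, and $q_j^Tz=q_j^Ty\ge C_j$. On the unconstrained half-lines $z$ equals $1$. This proves (\ref{norm}).
\end{proof}

\begin{lemma}\label{cut}
In the situation of Lemma \ref{basic}, suppose that $T_j$ passes the test. Then $\gamma_j\le1$, and the cut has $G\eta^\pm=(1\mp a)\eta^\pm$ with $0.29\le a\le0.3$. It replaces $\gamma_j$ by $\gamma_j/(1-a)$. Passing from any iterate $y$ to $Gy$ preserves $\gamma_j\mu_j^+$, multiplies $b_j$ by $1+a$, multiplies $\|z\|$ by at most $1.3$, and multiplies $U$ by at most $2.5$.
\end{lemma}

\begin{proof}
By (\ref{b}), $\mu_j^-\le\|z\|$, whereas $\mu_j^++\mu_j^-\ge2\sqrt n\|z\|$. Thus $\omega=1-o(1)$, and (G2) applies. Also $\mu_j^+\ge\sqrt n\|z\|$, so (\ref{gam}) gives $\gamma_j\le1$. The statements on $\gamma_j$, $\mu_j^+$ and $b_j$ follow from the form of $G$. The last two follow from (\ref{transport}) and $e^TGy\ge0.7\,e^Ty$.
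\end{proof}

We call a target \emph{young} if $\gamma_j\le\delta$, and \emph{old} otherwise. Lemma \ref{cut} has three consequences.
\begin{enumerate}
\item[(T1)] A target with initial value $\gamma_j$ needs at least $\log(\delta/\gamma_j)/\log1.43$ cuts to become old. The product of the factors $1+a$ over these cuts is at least $(\delta/\gamma_j)^{0.7}$.
\item[(T2)] An old target is cut $O(\log n)$ times. So the total number of cuts on old targets is at most some $E=O(n\log n)$.
\item[(T3)] Since $1-a^2\ge1-a$, the product of the determinants for a target is at least $\gamma^3/2$. So the stopping rule (G3) is not triggered.
\end{enumerate}
\emph{Phase $j$} consists of the calls during which $T_j$ is the first young target. We follow the algorithm only through phases $1,\ldots,N-1$.

\section{Analysis of the Algorithm on the Example}

\subsection{One Call of the Basic Procedure}

We call an iterate \emph{admissible} if it equals $1$ on the auxiliary half-lines and satisfies the following conditions.
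\begin{enumerate}
\item[(A1)] $R^2\ge n$, and $U\le C_j$ for all $j$.
\item[(A2)] $|t_j|\ge4\delta C_j$ for all $j$.
\item[(A3)] $\ell_i\ge0.9\,\ell_j$ whenever $i<j$ and $\mu_j>1$.
\item[(A4)] Every young target has $\mu_j^+\le\mu_j^-$ and $10\gamma_j\mu_j^+\le1+\delta C_j$.
\end{enumerate}
The vector $e$ is admissible, since it has $\|z\|^2\le n$, $U\le1$ and $t_j=-1/6$. By (\ref{t}) and Lemma \ref{cut}, conditions (A2)--(A4) are preserved when $y$ is replaced by $Gy$ after a cut on a target.

\begin{lemma}\label{call}
Let a call in phase $k\le N-1$ start from an admissible iterate. Then all its non-final iterates are admissible, and until it ends it proceeds as follows.
\begin{enumerate}
\item[(a)] It visits the units in order. In unit $j$ it takes one or two steps on $H_j,H_j'$, and then possibly some steps on $O_j$. Every step on a unit satisfies
\[
\nu\le6(U+2|t_j|),\qquad \|\nu p\|\le3(U+2|t_j|),
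\]
and gives $|t_j|\le U$ if the new iterate is non-final. A step on $O_j$ has $\nu\le12U$ and gives $\ell_j\le0.52U$. When the unit is left, $\ell_j\ge0.48U$.
\item[(b)] It then visits the old targets, and finally $T_k$. If the residual on $T_k$ has a nonpositive first entry, it takes one step with $\eta_i=e_i$, after which $b_k\ge2U$ unless the call ends. It then takes a step with $\eta_i=\eta^+$, which ends the call.
\end{enumerate}
The call ends with a cut. The block which is cut is some $H_j$ or $H_j'$, or an old target, or $T_k$. The last case occurs only after the step with $\eta^+$ on $T_k$.
\end{lemma}

We call part (a) the \emph{pass}, and the step with $\eta_i=e_i$ in (b) a \emph{reset}.

\begin{proof}
Condition (A1) persists by Lemma \ref{step}. At a non-final iterate, (\ref{nonfinal}) and (A1) give $\|z\|<2n^{3/2}C_j$. Also $y(H_j),y(H_j')<2\sqrt n\|z\|$ and $|v_j|\le\|z\|$. Hence (\ref{c}), (\ref{norm}) and (\ref{nonfinal}) give
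\begin{equation}\label{approx}
c_j=(1+o(1))C_j,\qquad \delta C_j=o(U).
\end{equation}

(a) The kernel vector with $t_j=1$ has squared norm $6$. Its inner product with the vector $\eta$ of a step on unit $j$ is at least $1$ in absolute value, so $\|p\|^2\ge1/6$. Since $c_j>0$, we also have $-\eta^Tz\le2|t_j|$. Lemma \ref{step} now gives the two displayed bounds.

If $t_j<0$, then $H_j$ is violated by (A2), and the step on it gives $t_j=U-2\delta c_j$. So in either case the scan reaches $H_j'$ with $t_j>0$, and $H_j'$ is violated. The step on $H_j'$ gives $t_j=-(U-\delta c_j)/2$.

The block $O_j$ is violated if and only if $\theta_jc_j\le|t_j|$. A step on it gives $|t_j|=|U-\theta_jc_j|$. Thus, whether the preceding step was on $H_j'$ or on $O_j$, there are two possibilities.
\begin{itemize}
\item $O_j$ is not violated, and $\theta_jc_j>0.49U$. The unit is left with $\ell_j\ge0.48U$.
\item $O_j$ is violated, $\theta_jc_j\le U/2$ and $|t_j|\le U$. The next step has $\nu\le12U$ and gives $\ell_j\le0.51U+12\theta_j^2U\le0.52U$. Since $R^2\ge n$, it changes $M$, $\|z\|$ and $U$ by factors $1+o(1)$.
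\end{itemize}
Every step on the unit which leads to a non-final iterate therefore gives $0.4U\le|t_j|\le U$. By (\ref{approx}) this implies (A2). Steps outside the unit change neither $t_j$ nor $C_j$.

When a step is taken on $O_j$, all earlier units have $\ell_i\ge0.48U$, because $U$ does not increase within a call. Hence (A3) holds at every iterate, including the final one.

(b) By (A4), (\ref{b}) and (\ref{approx}), a young target has $z_j^+<0$ and is violated. A reset adds the same amount to $\mu_k^+$ and $\mu_k^-$, and gives $z_k^++b_k=2U$. So afterwards (\ref{b}) gives
\[
\mu_k^+\le\mu_k^-=U-z_k^+/2\le U+\delta(1+\delta c_k)/2 .
\]
The pass is complete, so $U\le2.1\,\theta_kC_k$. Together with $\gamma_k\le\delta$, this shows that (A4) still holds. Hence $z_k^+<0$ and $b_k\ge2U$.

The next step on $T_k$ uses $\eta^+$. For $x$ in the kernel, the coordinate $x^+$ on $T_k$ satisfies $|x^+|\le3\delta\|x\|$. Thus $\|p\|\le3\delta$. By Lemma \ref{step}, the new iterate has $R\ge1/(3\delta)$, and it is final by (\ref{nonfinal}). In particular, the scan never reaches $T_N$ or an auxiliary half-line.

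It remains to see how the call ends. Since (P) is feasible, $z\ne0$ and $p\ne0$. The vector $p$ vanishes on the unconstrained half-lines, so $p\notin\inte\K$. If $z\in\inte\K$, then $c_N>0$, and (\ref{b}) with $\mu_N^+=1/2$ gives the contradiction $z_N^+<0$. So the call ends with a cut.

By (\ref{norm}), we have $2\sqrt n\|z\|>n$. Hence no auxiliary half-line, and no $O_j$ with $\mu_j=1$, passes the test. If $\mu_j>1$, then (\ref{norm}) and (A3) give
\[
\|z\|^2\ge0.8\,\ell_j^2\sum_{i\le j}\theta_i^{-2}\ge0.4\,nj^2\ell_j^2,\qquad \mu_j\le nj\ell_j\le1.6\sqrt n\|z\| .
\]
So $O_j$ does not pass the test. Neither does a target with $\mu_j^+\le\mu_j^-$, since $\mu_j^-\le\|z\|$.
\end{proof}

\subsection{The Cold Restart}

\begin{lemma}\label{cold}
A call in one of the phases $1,\ldots,N-1$ which starts from $e$ completes its pass and ends with a cut on a target. The pass takes $\Omega(n^3)$ steps. After it, $\ell_j\le1$ for all $j$, and
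\begin{equation}\label{mass}
\ell_j\ge2\theta_j\quad\hbox{and}\quad\mu_j\ge\ell_j/(2\theta_j^2)\qquad\hbox{for }j\ge N/2 .
\end{equation}
\end{lemma}

\begin{proof}
Throughout the call $U\le1$ and $|t_j|\le1$. Hence $\ell_j\le1$ and $y(H_j),y(H_j')\le19$, so $H_j$ and $H_j'$ never pass the test. During the pass the targets have first entry $1$, so the pass is completed.

Let $\|C\|$ be the norm of $(C_1,\ldots,C_N)$ at the end of the pass. Then
\[
M\le O(n)+\sum_jC_j/\theta_j\le(1+o(1))\sqrt N\|C\|/\theta_N .
\]
By (\ref{norm}), $\|z\|^2\ge7.1\sqrt N\|C\|$. Hence $U\ge7\theta_N$. For $j\ge N/2$ we get $\ell_j\ge0.48U\ge2\theta_j$. Since $\mu_j=(\ell_j-\theta_j)/\theta_j^2$, this proves (\ref{mass}).

During the pass, $U$ decreases within $[7\theta_N,1]$. So there are only $O(\log n)$ indices $j$ for which the steps on $O_j$ reduce $U$ by more than half. Take any other $j\ge N/2$, and let $U$ be the value when unit $j$ is left. By (\ref{mass}), $\mu_j\ge0.24U/\theta_j^2$ and $\mu_j\ge2$. It started at $1$, and each step added at most $24U$. Hence $O_j$ received $\Omega(\theta_j^{-2})=\Omega(n^2)$ steps.
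\end{proof}

By (T1) and (T3), phases $1,\ldots,N-1$ contain $\Omega(n\log\eps^{-1})$ calls. Lemma \ref{cold} therefore proves Theorem \ref{lower} for the cold restart.

\subsection{The Direct Restart}

The first call is covered by Lemma \ref{cold}, and its whole pass is retained. Put
\[
L=\min_j\ell_j ,
\]
and let $L_s$ be its value at the start of call $s\ge2$. Along the retained steps, $L$ never decreases. By (\ref{norm}) and (\ref{mass}), all iterates after the first pass satisfy
\begin{equation}\label{low}
\|z\|=\Omega(n^{3/2}L),\qquad M=\Omega(n^3L).
\end{equation}
By (\ref{nonfinal}), those which are non-final also satisfy $U=\Omega(L)$.

\begin{lemma}\label{warm}
Every call in phases $1,\ldots,N-1$ ends with a cut on a target. The call $s$ which follows it starts from an admissible iterate with
\begin{equation}\label{up}
\|z\|\le6n^{3/2}L_s,\qquad U=O(L_s).
\end{equation}
At the end of phase $1$ we have $L\ge\gamma^{-2}$, and each of the phases $2,\ldots,N-1$ multiplies $L$ by at least $\gamma^{-1/2}$.
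\end{lemma}

\begin{proof}
We use induction on the calls. Suppose that calls $1,\ldots,s-1$ started from admissible iterates and ended with cuts on targets, and that (\ref{up}) held for calls $2,\ldots,s-1$. By Lemma \ref{call}, we have $|t_j|\le1+O(L)$ at all their non-final iterates.

\medskip\noindent{\bf (The start of call $s$)}
After a complete pass, $U\le2.1L$. So every later non-final iterate of the same call has $\|z\|\le4.2n^{3/2}L$. If the last step of call $s-1$ was on a target, this bound applies to its second last iterate. Lemma \ref{cut} then gives the first part of (\ref{up}).

Otherwise, call $s-1$ ended during its pass, with a cut on an old target $T_j$. Every retained step on $T_j$ was taken after a complete pass and led to a non-final iterate, and cuts only decrease $\mu_j^+$. Hence $\mu_j^+\le8.4n^2L_s$. Since $T_j$ passed the test and $\mu_j^-\le\|z\|$, the final iterate had $\|z\|\le4.3n^{3/2}L_s$. The last step, if there was one, changed $z$ by $O(1+L)=o(\|z\|)$, by Lemma \ref{call}(a), (\ref{norm}) and (\ref{low}). Lemma \ref{cut} again gives the first part of (\ref{up}).

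The second part follows from (\ref{low}). So do the bounds $R^2=\Omega(n^3)$ and $U=O(\theta_jC_j)$, which imply (A1). Thus the initial iterate of call $s$ is admissible.

\medskip\noindent{\bf (Growth of $L$ in a phase)}
Since $b_j\le\sqrt2\|z\|$, relation (\ref{up}) gives
\begin{equation}\label{bL}
L=\Omega(n^{-3/2}b_j)
\end{equation}
for every $j$, at the start of each of the calls $2,\ldots,s$. Phase $1$ starts with $b_1=1$. By (T1), it ends with $L=\Omega(n^{-3/2}(\delta/\gamma^3)^{0.7})$, which exceeds $\gamma^{-2}$.

In a later phase $k$, we initially have $b_k=1$, $\mu_k^+=1/2$ and $c_k\ge L\ge\gamma^{-2}$. So (\ref{b}) gives $z_k^+<-1$, and the residual on $T_k$ has a negative first entry. A retained reset must therefore precede the first cut on $T_k$, and it gives $b_k\ge2U=\Omega(L)$. By (T1) and (\ref{bL}), the phase multiplies $L$ by $\Omega(n^{-3/2}(\delta/\gamma)^{0.7})$, which exceeds $\gamma^{-1/2}$.

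\medskip\noindent{\bf (Growth of $L$ in a bounded number of calls)}
We show that $L$ at least doubles in any $\lceil n^{3/2}\rceil$ consecutive calls among $2,\ldots,s-1$.

In phase $k$, consider $\psi=b_k/U$. It is at least $1$ at the start of phase $1$, and after the first retained reset of any later phase. Steps do not decrease $\psi$. A cut on an old target divides it by at most $2.5$.

A cut on $T_k$ does not decrease $\min(\psi,1)$. If $\psi>2.5$, this follows from Lemma \ref{cut}. Suppose that $\psi\le2.5$. By (A4), the cut does not decrease $M$. By (\ref{transport}), it increases $\|z\|^2$ by at most $0.35b_k^2=O(\|z\|^2/n)$. So it multiplies $U$ by at most $1+o(1)$, and $b_k$ by at least $1.29$.

It follows from (T2) that $b_k\ge2.5^{-E}U=\Omega(2.5^{-E}L)$ whenever the young target $T_k$ is about to be cut.

Now take $\lceil n^{3/2}\rceil$ consecutive calls. At least half of them cut a young target. If one young target receives $n^{5/4}$ of these cuts, then (\ref{bL}) shows that $L$ grows by a factor
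\[
\Omega\bigl(n^{-3/2}\,2.5^{-E}\,1.29^{\,n^{5/4}}\bigr)\ge2 .
\]
Otherwise the calls meet at least three phases. They then contain a complete phase other than the first, and $L$ doubles again. Consequently,
\begin{equation}\label{sum}
L_2+\cdots+L_s=O(n^{3/2}L_s).
\end{equation}

\medskip\noindent{\bf (The end of call $s$)}
Suppose that call $s$ lies in one of the phases $1,\ldots,N-1$. In a call $s'$ with $2\le s'\le s$, each of $H_j,H_j'$ receives at most one step. Its length is $O(L_{s'})$, unless $t_j$ still has its value from the first call. In that case the length is $O(1+L_{s'})$, and this happens for at most one retained step in each unit. By (\ref{sum}), throughout call $s$,
\[
y(H_j),\ y(H_j')=O(1+n^{3/2}L_s).
\]
On the other hand, $2\sqrt n\|z\|$ exceeds $n$ and is $\Omega(n^2L_s)$. So neither block passes the test. By Lemma \ref{call}, call $s$ ends with a cut on a target.
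\end{proof}

\begin{proof}[Proof of Theorem \ref{lower} for the direct restart]
Fix $j\ge N/2$. After the first call, $\ell_j\le1$. At the end of phase $N-1$, Lemma \ref{warm} gives $\ell_j\ge\gamma^{-N/2}$. In between, a step on $O_j$ has length at most $12U=O(\ell_j)$. It therefore multiplies $\ell_j$ by $1+O(\theta_j^2)=1+O(n^{-2})$. Nothing else changes $\ell_j$. Hence $O_j$ receives $\Omega(n^2N\log\gamma^{-1})$ steps. Summing over $j\ge N/2$ gives $\Omega(n^4\log\eps^{-1})$.
\end{proof}

\section{Main Algorithm with a Corrected Restart}

We no longer require $z=Py$. The state is a triple $(y,z,\beta)$, where $y\in\inte\K$, $z$ lies in the current kernel, and $\beta\ge0$. Put
\[
\sigma=(\|z\|^2+\beta^2)^{1/2},\qquad \Phi=(e^Ty)^2/\sigma^2 .
\]

\medskip\noindent{\bf The Main Algorithm}
\begin{enumerate}
\item Start with $(y,z,\beta)=(e,Pe,0)$.
\item Run the basic procedure with three changes.
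\begin{itemize}
\item The dual exit $z=0$ is replaced by $\sigma=0$.
\item The test is $y_{k0}\ge2\sqrt n(\|z\|+\beta)$.
\item A step replaces $(y,z)$ by $(y+\nu\eta,\,z+\nu p)$ and keeps $\beta$, with $\nu$ chosen to maximize $\Phi$.
\end{itemize}
If a primal or dual solution is found, undo the rescalings and return it.
\item Construct $G$ from the final $y_k$ as in \cite{KT}, replace $A$ by $AG$, and apply the stopping rule (G3).
\item Let $(y,z,\beta)$ be the second last triple of the call, or its initial triple if it took no step. Let $\hat z$ be $z$ with block $k$ set to zero. Go to Step 2 with
\[
\begin{array}{ll}
(Gy,\ P'Gz,\ \beta)&\hbox{if $\K_k$ is a half-line},\\[2pt]
(Gy,\ P'\hat z,\ \beta+\|z_k\|/\sqrt n)&\hbox{if $\K_k$ is a second-order cone}.
\end{array}
\]
\end{enumerate}

\begin{lemma}\label{valid}
At all times, every point $x$ of $\F$, expressed in the current coordinates, lies in ${\cal C}$ and satisfies
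\begin{equation}\label{inv}
y^Tx\le z^Tx+\sqrt{2n}\,\beta .
\end{equation}
The output of the algorithm is correct.
\end{lemma}

\begin{proof}
Both statements about $x$ hold initially. A step preserves (\ref{inv}), because $\eta^Tx=p^Tx$. Points of ${\cal C}$ satisfy $\|x_k\|\le\sqrt2$ and $\|x\|\le\sqrt{2n}$. So when block $k$ passes the test,
\[
y_k^Tx_k\le y^Tx\le\sqrt{2n}(\|z\|+\beta)\le y_{k0}/\sqrt2 .
\]
By (G1), $x'=G^{-1}x$ lies in ${\cal C}$.

Now let $(y,z,\beta)$ be the triple used in Step 4. We have $(Gy)^Tx'=y^Tx$. For a half-line, $z^Tx=(P'Gz)^Tx'$. For a second-order cone, $x$ and $x'$ agree outside block $k$, so
\[
z^Tx=\hat z^Tx'+z_k^Tx_k\le(P'\hat z)^Tx'+\sqrt2\|z_k\| .
\]
In both cases (\ref{inv}) holds for the new triple.

This justifies (G3). The exits with $z\in\inte\K$, $p\in\inte\K$ and $p=0$ are clearly correct. As long as $\beta=0$, every second-order cone restart had $\hat z=z=Gz$, so $z=Py$ by (\ref{transport}). Hence $\sigma=0$ yields a dual solution.
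\end{proof}

\noindent{\bf Overall Complexity Analysis}

\medskip
The vectors $(z;\beta)$ and $(p;0)$ have a nonpositive inner product. So the proof of Lemma \ref{step} shows that each step increases $\Phi$ by at least $1/2$. At a non-final triple,
\begin{equation}\label{phi}
y_{i0}<\sqrt{8n}\,\sigma\quad\hbox{for all }i,\qquad\hbox{and hence}\qquad\Phi<8n^3 .
\end{equation}

A restart on a half-line does not increase $\sigma$. For a restart on a second-order cone, put $\xi=\|z_k\|$. Then
\[
\sigma'^2\le\|z\|^2-\xi^2+\Bigl(\beta+\frac\xi{\sqrt n}\Bigr)^2
=\sigma^2-\Bigl(1-\frac1n\Bigr)\xi^2+\frac{2\beta\xi}{\sqrt n}
\le\sigma^2+\frac{\beta^2}{n-1}\le\frac{\sigma^2}{1-1/n}.
\]
This estimate does not involve $\|G\|$, and it takes the place of the contraction property in \cite{Ch}.

Suppose that a non-final triple undergoes $h$ restarts before the next non-final triple occurs. At most $h$ blocks of $y$ have changed, and they remain in their cones. By (\ref{phi}), $e^Ty$ has decreased by at most $h\sqrt{8n}\,\sigma$. Therefore
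\[
\Phi'\ge\bigl(\max(\sqrt\Phi-h\sqrt{8n},0)\bigr)^2\Bigl(1-\frac1n\Bigr)^h
\ge\Phi-2h\sqrt{8n\Phi}-\frac{h\Phi}n\ge\Phi-24hn^2 .
\]
Let $Q$ be the number of cuts. Summing from the first non-final triple to the last one shows that at most $16n^3+48n^2Q$ steps are retained. Each call has at most one further step. By (G1) and (G3), $Q=O(n\log\eps^{-1})$. So there are $O(n^3\log\eps^{-1})$ steps in total.

A step costs $O(\bar n\max_id_i)$ operations. A restart, including the computation of $P'$, costs $O(m\bar n^2)$. This proves the upper bounds in Theorem \ref{upper}.

\medskip\noindent{\bf Tightness}

\medskip
Take $N=\lfloor n/4\rfloor$ pairs of half-lines, each with the equation $x+2x'=0$, followed by $F=n-2N$ unconstrained half-lines. Here $\beta$ stays zero and $z=Py$. In each pair the residual is nonzero and exactly one coordinate is violated. So the algorithm can stop only by (G3), after some half-line has been cut $\tau\ge2\log_2\eps^{-1}\ge2$ times. Call one round of the scan a \emph{sweep}. In a complete sweep, every pair receives one or two steps, and each half-line receives at most one.

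Write the current equation of a pair as $\alpha x+\alpha'x'=0$, and let $\rho$ be the norm of the residual on it. Suppose that $\alpha/\alpha'\in[1/2,2]$, as is the case initially. By Lemma \ref{step}, a step on the pair has length between $U'$ and $O(U+\rho)$, and gives $\rho=O(U)$. Cuts do not increase $\rho$.

Consider the first call, in which $U\le1$ and $\|z\|^2=O(n)$. Let $u_i$ be the value of $U$ after sweep $i$. This sequence is nonincreasing, so after $I$ sweeps the entries of $y$ on every pair have sum $\Theta(1+\sum_{i\le I}u_i)$. The call ends only when some entry reaches $2\sqrt{nF}\ge n$. Hence every pair has sum $\Omega(n)$ three sweeps before the end. At the end of the call, therefore,
\begin{equation}\label{late}
M=\Omega(n^2),\qquad U=O(1/n),\qquad \rho=O(1/n),\qquad \|z\|^2=F+o(1),
\end{equation}
where the bound on $\rho$ holds for every pair.

These relations, and the bound on $\alpha/\alpha'$, persist by induction. A pair loses weight only when it is cut, and it then keeps at least $(n-o(1))/\sqrt2$. This maintains the bound on $M$, and hence (\ref{late}). So every step has length $O(1/n)$, and no entry of $y$ ever exceeds $(1+o(1))2\sqrt{nF}$. An entry which is cut is at least $2\sqrt{nF}$. On a pair, $y-z$ is a multiple of $(\alpha,\alpha')$. So the coefficient which is divided by $\sqrt2$ is at least $1-o(1)$ times the other, and $\alpha/\alpha'$ stays in $[1/2,2]$.

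After a cut, the entry concerned is at most $0.72\cdot2\sqrt{nF}$. It needs $\Omega(n^2)$ steps, all in different sweeps, before it can be cut again. So $\Omega(n^2\tau)$ sweeps are begun. There are at most $n\tau$ calls, so at most $n\tau$ sweeps are incomplete. Each complete sweep has at least $N$ steps. The total is $\Omega(n^3\log\eps^{-1})$, which completes the proof of Theorem \ref{upper}.

\section{Remarks}

\subsection{Condition Number and Dimension}

The point exhibited in Section 3 shows that the condition number defined in \cite[Section 6.1]{KT} is at most $2\gamma^{-3}\le\eps^{-1}$ for our example. The analysis is unchanged if the stopping rule (G3) is switched off. So the bound of \cite[Section 6.2]{KT} in terms of the condition number is attained as well.

The cones $O_j$ and $T_j$ can be given any larger dimensions by appending zero columns to $A$. The new coordinates of $y$ and $z$ stay zero, and the run is the same.

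\subsection{Stretching Cannot Be Avoided by Another Truncation}

Let $d_k=2$ and $y_k=\eta^+$. The region left by the cut contains $\lambda\eta^++(1-\lambda)\eta^-$ with $\lambda=1/(2\sqrt2)$. The truncated cone with vertices $0$, $g_+\eta^+$ and $g_-\eta^-$ contains this point only if $\lambda/g_++(1-\lambda)/g_-\le1$. So every enclosing truncated cone of smaller volume has $\max(g_+,g_-)>1$. This is why Section 5 changes the restart and leaves the cut alone.

\subsection{Other Rules}

Theorem \ref{lower} rules out a better bound for the algorithm as stated in \cite{KT}, which permits the sequential rule. It does not say that the direct restart is slow under every rule, and it does not cover a restart from the last iterate. The exponent $240$ has not been optimized.

\section{Conclusion}

For large $n$ and $\eps\le n^{-240}$, the worst case of the algorithm of Kitahara and Tsuchiya, over instances and permitted choices of blocks, is $\Theta(n^4\log\eps^{-1})$ iterations. It remains so under the direct transcription of Chubanov's restart. With one additional scalar in the restart, the worst case becomes $\Theta(n^3\log\eps^{-1})$. This answers the question raised in \cite{KT}. It would be interesting to know whether some particular rule for choosing blocks makes the direct restart efficient.

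\end{document}
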